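\documentclass[12pt,oneside]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}

\title{Maximum likelihood estimation under small fractional noise:\\ the sharp smoothness condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a drift parameter from a continuous record of a scalar differential equation perturbed by a small fractional Brownian motion with any Hurst index $H\in(0,1)$. The maximum likelihood estimator is shown to be asymptotically normal and efficient, with convergence of all moments, when the drift has one parameter derivative in the Sobolev space of order $H-\frac12$. The drift need not be Lipschitz in the state, nor pointwise differentiable in the parameter. The order $H-\frac12$ cannot be lowered. For the location of a cusp $|x-\theta|^\kappa$ we find the rate and the limit law in each of the cases $\kappa>H$, $\kappa=H$ and $\kappa<H$.
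\end{abstract}

\section{Introduction}

Consider the scalar equation
\begin{equation}\label{SDE}
X^\eps_t=x_0+\int_0^t b(X^\eps_s,\theta_0)\,ds+\eps B_t,\qquad t\in[0,T].
\end{equation}
Here $B$ is a fractional Brownian motion with known Hurst index $H\in(0,1)$, and the unknown $\theta_0$ lies in a bounded open set $\Theta\subset\R^d$. The whole path is observed and $\eps\to0$. We ask how smooth $b$ has to be for the maximum likelihood estimator (MLE) to be asymptotically normal at the rate $\eps$, and what happens when it is less smooth.

For Brownian noise the small noise theory is classical; see Kutoyants \cite{K94}. For $H\ne\frac12$, Nakajima and Shimizu \cite{NS} proved asymptotic normality and moment convergence of the MLE in \eqref{SDE}. Their drift is globally Lipschitz in $x$ and of class $C^{1,4}$, so it has four derivatives in $\theta$. Their theorem was carried over to multiplicative noise in \cite{NS2} for $H>\frac12$ and in \cite{N} for $\frac13<H<\frac12$, and Gloter and Yoshida \cite{GY} treated discretely observed Volterra equations. These extensions change the noise or the sampling scheme and keep a smooth drift.

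Non-smooth models have mostly been studied for independent observations and for white noise; see Ibragimov and Has'minskii \cite{IH} and the survey \cite{DKKN}. The closest result is due to Kutoyants \cite{K18}. For $H=\frac12$ and a drift with a cusp $|x-\theta|^\kappa$, $\kappa<\frac12$, he obtained the rate $\eps^{1/(\kappa+1/2)}$ and a non-Gaussian limit. For regression with long-memory errors, lower bounds on the rate of locating a kink are given by Wishart \cite{Wi}. We know of no limit theorem for the MLE in \eqref{SDE} with $H\neq\frac12$ that covers such drifts.

We prove three results. Theorem \ref{main} replaces the four derivatives of \cite{NS} by one derivative of the map $\theta\mapsto b(\cdot,\theta)$ with values in the Sobolev space $W^{H-1/2,2}$. For $H<\frac12$ this derivative may be a distribution. Theorem \ref{necessity} shows that this is the right space. For a drift $h(x)+S(x-\theta)$, the condition $S\in W^{H+1/2,2}_{\rm loc}$ turns out to be sufficient and, on the range of the limiting trajectory, necessary. Theorem \ref{cusp} describes the MLE at and below the threshold in the cusp model.

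The difficulty is that the likelihood involves a Sobolev norm of order $H-\frac12$ of $t\mapsto g(X^\eps_t)$, where $g$ varies on scales at or below the size of $X^\eps-X^0$. So $g(X^\eps)$ cannot be expanded around the limiting path. For $H=\frac12$ the norm is an occupation integral, which is how \cite{K18} proceeds, but for $H\ne\frac12$ it is nonlocal. Our main estimate, Lemma \ref{key}, replaces $X^\eps$ by a random increasing polygon, with an error that is small in every $L^p$.

Section 2 contains the assumptions and the theorems. In Section 3 we prove the main estimate and then apply the method of \cite{IH}, with a polynomial type large deviation inequality as in Yoshida \cite{Y}.

\section{Main results}

Throughout the paper
\[
a:=H-\tfrac12,\qquad \alpha_H:=\max\Big(0,\,1-\frac1{2H}\Big),\qquad C_H:=\Gamma(2H+1)\sin(\pi H),
\]
and $b_\theta:=b(\cdot,\theta)$. With $\hat f(\xi)=\int e^{-i\xi x}f(x)dx$, the norm of $W^{\sigma,2}(\R)$ and its homogeneous version are given by
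\[
\|f\|_\sigma^2:=\frac1{2\pi}\int(1+\xi^2)^\sigma|\hat f(\xi)|^2d\xi,\qquad
|f|_\sigma^2:=\frac1{2\pi}\int|\xi|^{2\sigma}|\hat f(\xi)|^2d\xi .
\]
For an open interval $I$, the space $W^{\sigma,2}(I)$ consists of restrictions to $I$, and $\|f\|_{\sigma,I}$ is the infimum of the norms of the extensions of $f$. We write $I\Subset I'$ if $\bar I$ is a compact subset of $I'$.

\begin{assumption}\label{A1}
There are $\alpha\in(\alpha_H,\frac12)$ and $\alpha',L,m>0$ such that, for $x,y\in\R$ and $\theta,\theta'\in\bar\Theta$, we have $|b(x,\theta)|\le L(1+|x|)$ and
\[
|b(x,\theta)-b(y,\theta')|\le L(1+|x|+|y|)^m\big(|x-y|^\alpha+|\theta-\theta'|^{\alpha'}\big).
\]
\end{assumption}

Nualart and Ouknine \cite{NO} proved strong existence and uniqueness for drifts of linear growth that are measurable (if $H\le\frac12$) or H\"older of order greater than $\alpha_H$ (if $H>\frac12$). By localization this applies to \eqref{SDE}. Let $P^\eps_\theta$ be the law of the solution with parameter $\theta$.

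We recall the likelihood from \cite{NS,TV}. Put
\[
Qf(t):=d_H^{-1}\,t^{a}\,I_{0+}^{-a}\big[(\cdot)^{-a}f\big](t),\qquad
d_H^2:=\frac{2H\,\Gamma(\frac32-H)\Gamma(H+\frac12)}{\Gamma(2-2H)} .
\]
Here $I^{-a}_{0+}$ is the Riemann--Liouville integral of order $-a$ if $a<0$, the identity if $a=0$, and the fractional derivative of order $a$ if $a>0$. The quantity $\|f\|_\cH:=\|Qf\|_{L^2(0,T)}$ is the Cameron--Martin norm of $\int_0^\cdot f$ for $B$. Let $\cH$ be the Hilbert space of derivatives of Cameron--Martin functions, with this norm. It equals $W^{a,2}(0,T)$ with an equivalent norm (Lemma \ref{CM}).

The Volterra transform that turns $B$ into a Wiener process $W$ with the same filtration turns $\eps^{-1}(X^\eps-x_0)$ into $Z_t=\eps^{-1}\int_0^tQ[b_{\theta_0}(X^\eps)]ds+W_t$. The log-likelihood is
\[
\mathbb L_\eps(\theta):=\frac1\eps\int_0^TQ[b_\theta(X^\eps)](t)\,dZ_t-\frac1{2\eps^2}\|b_\theta(X^\eps)\|_\cH^2 .
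\]
Indeed, since $\alpha H>a$, we have $b_\theta(y)\in\cH$ for every path $y$ that is H\"older of all orders below $H$. By \cite[Theorem 7.7]{LS}, $P^\eps_\theta$ is therefore equivalent to the law of $x_0+\eps B$, with density $\exp\mathbb L_\eps(\theta)$. Interpolation between the supremum norm and a H\"older norm shows that $\theta\mapsto b_\theta(X^\eps)\in\cH$ is H\"older continuous, with a constant having all moments. By Kolmogorov's criterion $\mathbb L_\eps$ has a continuous version. The MLE $\hat\theta_\eps$ is any measurable maximizer of this version over $\bar\Theta$.

\begin{assumption}\label{A2}
The equation $\dot x_t=b(x_t,\theta_0)$ has a solution starting from $x_0$ with $b(x_t,\theta_0)>0$ on $[0,T]$. For some bounded open interval $J\supset[x_0,x_T]$,
\[
\sup_{\theta\in\bar\Theta}\|b_\theta\|_{1/2+\alpha,J}<\infty .
\]
\end{assumption}

This solution is unique, by separation of variables. A negative drift is handled by reflection. We shrink $J$ so that $0<c_0\le b_{\theta_0}\le c_1$ on $\bar J$. The map $g\mapsto g(x_\cdot)$ extends from smooth functions to a bounded operator $W^{a,2}(J)\to\cH$; see \eqref{iso} below.

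\begin{assumption}\label{A3}
The map $\theta\mapsto b_\theta$ is Lipschitz from $\bar\Theta$ to $W^{H-1/2,2}(J)$. It is Fr\'echet differentiable at $\theta_0$, with gradient $\dot b=(\dot b_1,\dots,\dot b_d)$.
\end{assumption}

The Fisher information and the limiting score are
\[
\Gamma_H^{ij}(\theta_0):=\big\langle\dot b_i(x_\cdot),\dot b_j(x_\cdot)\big\rangle_\cH,\qquad
\Delta:=\int_0^TQ[\dot b(x_\cdot)](t)\,dW_t\sim N(0,\Gamma_H(\theta_0)).
\]

\begin{assumption}\label{A4}
$\Gamma_H(\theta_0)$ is invertible, and no $\theta\in\bar\Theta\setminus\{\theta_0\}$ satisfies $b_\theta=b_{\theta_0}$ on $[x_0,x_T]$.
\end{assumption}

\begin{theo}\label{main}
Let $H\in(0,1)$ and let Assumptions \ref{A1}--\ref{A4} hold. As $\eps\to0$, for every $R>0$,
\begin{equation}\label{LAN}
\sup_{|u|\le R}\Big|\mathbb L_\eps(\theta_0+\eps u)-\mathbb L_\eps(\theta_0)-u^\top\Delta+\tfrac12u^\top\Gamma_H(\theta_0)u\Big|\to0\quad\text{in probability},
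\end{equation}
and for every $p<\infty$,
\[
\eps^{-1}(\hat\theta_\eps-\theta_0)\to\Gamma_H(\theta_0)^{-1}\Delta\quad\text{in }L^p(\Omega).
\]
In particular $E[f(\eps^{-1}(\hat\theta_\eps-\theta_0))]\to\int f\,dN(0,\Gamma_H(\theta_0)^{-1})$ for all continuous $f$ of polynomial growth. The model is locally asymptotically normal, and $\hat\theta_\eps$ is efficient in the sense of the convolution theorem.
\end{theo}

\begin{remark}
The hypotheses of \cite[Theorem 1]{NS} imply Assumptions \ref{A1}--\ref{A4}, up to reflection, whenever $b(x_0,\theta_0)\ne0$. Indeed, they make $\theta\mapsto b_\theta$ Lipschitz and differentiable with values in $C^1(\bar J)$, and a trajectory of a Lipschitz field cannot reach a zero of that field. The remaining case of a rest point is elementary; see Remark \ref{rest}. Assumption \ref{A3} plays the role that Le Cam's differentiability in quadratic mean plays for independent observations.
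\end{remark}

The next theorem shows that the norm in Assumption \ref{A3} is forced by the problem.

\begin{theo}\label{necessity}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $I\Subset(x_0,x_T)$, $\eps_n\to0$ and $\theta_n\in\bar\Theta$. If
\[
\eps_n^{-1}\|b_{\theta_n}-b_{\theta_0}\|_{H-1/2,I}\to\infty,
\]
then $\sup_A|P^{\eps_n}_{\theta_n}(A)-P^{\eps_n}_{\theta_0}(A)|\to1$. Consequently, local asymptotic normality at the rate $\eps$ implies $\|b_{\theta_0+\eps u}-b_{\theta_0}\|_{H-1/2,I}=O(\eps)$ for every $u\in\R^d$.
\end{theo}

\begin{coro}\label{shift}
Let $d=1$ and let $b(x,\theta)=h(x)+S(x-\theta)$ satisfy Assumptions \ref{A1} and \ref{A2}, with $h$ and $S$ continuous. If $S\in W^{H+1/2,2}_{\rm loc}(\R)$, then Assumption \ref{A3} holds with $\dot b=-S'(\cdot-\theta_0)$. Conversely, if the model is locally asymptotically normal at $\theta_0$ with the rate $\eps$, then $S(\cdot-\theta_0)\in W^{H+1/2,2}_{\rm loc}(x_0,x_T)$.
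\end{coro}

For example, let $H<\frac12$ and $S(x)=\sum_{j\ge1}2^{-j\kappa}\cos(2^jx)$ with $H+\frac12<\kappa<1$. Take for $h$ a large constant and for $\Theta$ a short interval. Then Theorem \ref{main} applies, although $\partial_\theta b(x,\theta)$ exists at no point.

Finally we cross the threshold.

\begin{theo}\label{cusp}
Let $d=1$ and $b(x,\theta)=h(x)+A|x-\theta|^\kappa$, where $h$ is Lipschitz, $A\ne0$ and $\alpha_H<\kappa<1$. Suppose that $b(x_t,\theta_0)>0$ on $[0,T]$ and that $x_0<\theta_0<x_T$. Put
\[
k:=1+\kappa-H,\qquad
\mathcal I:=4A^2\,\Gamma(\kappa+1)^2\sin^2(\pi\kappa/2)\,C_H^{-1}\,h(\theta_0)^{2H-2}.
\]
\begin{enumerate}
\item[(i)] If $\kappa>H$, then Assumptions \ref{A1}--\ref{A4} hold and Theorem \ref{main} applies.
\item[(ii)] If $\kappa=H$, then
\[
\eps^{-1}\sqrt{\log(1/\eps)}\;(\hat\theta_\eps-\theta_0)\xrightarrow{d}N(0,\pi/\mathcal I).
\]
\item[(iii)] If $\kappa<H$, then
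\[
\eps^{-1/k}(\hat\theta_\eps-\theta_0)\xrightarrow{d}\Big(\frac{C_k}{\mathcal I}\Big)^{1/(2k)}\argmax_{u\in\R}\Big\{B^{(k)}_u-\tfrac12|u|^{2k}\Big\},
\]
where $B^{(k)}$ is a two-sided fractional Brownian motion of index $k$ and $C_k=\Gamma(2k+1)\sin(\pi k)$.
\end{enumerate}
In all three cases every moment converges.
\end{theo}

Since $\alpha_H<H$, all three cases occur for every $H$. The model in (ii) satisfies Assumption \ref{A3} with any order smaller than $H-\frac12$, so that order cannot be lowered in Theorem \ref{main}. For $H=\frac12$, the limit in (iii) is the one found in \cite{K18}.

\section{Proofs}

Assumptions \ref{A1} and \ref{A2} are in force from now on, except in Remark \ref{rest}.

\begin{notation}
We write $X=X^\eps$, $b_0=b_{\theta_0}$ and $r=\frac12+\alpha$, and $\eps$ is always taken sufficiently small. The constants in $\lesssim$ and $\asymp$ are deterministic. They may depend on the model and on fixed exponents and cutoffs, but not on $\eps$, on the functions being estimated, or on the variables $N$, $R$, $u$ below.
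\end{notation}

We use the following standard properties of Sobolev spaces; see \cite{BCD,Tr}.
\begin{itemize}
\item[(S1)] For $0<\sigma<1$, $\|f\|^2_{\sigma,I}\asymp\|f\|^2_{0,I}+[f]^2_{\sigma,I}$, where
$[f]^2_{\sigma,I}:=\iint_{I^2}|f(x)-f(y)|^2|x-y|^{-1-2\sigma}dxdy$. The seminorm $[f]_{\sigma,\R}$ is a constant multiple of $|f|_\sigma$. Moreover $\osc_If\lesssim|I|^\alpha[f]_{r,I}$ uniformly in $I$.
\item[(S2)] $\|f\|_{(1-\lambda)\sigma_0+\lambda\sigma_1,I}\lesssim\|f\|_{\sigma_0,I}^{1-\lambda}\|f\|_{\sigma_1,I}^\lambda$ for $0<\lambda<1$.
\item[(S3)] $\|f\|_{-\mu}\lesssim\|f\|_{L^q}$ for $0<\mu<\frac12$ and $\frac1q=\frac12+\mu$. In particular $\|f\|_{-\mu}\lesssim\ell^\mu\|f\|_0$ if $f$ vanishes outside a set of measure $\ell$.
\item[(S4)] $\|fg\|_\sigma\lesssim\|f\|_r\|g\|_\sigma$ for $|\sigma|\le r$.
\end{itemize}
Assumptions \ref{A1} and \ref{A2} remain true when $\alpha$ is slightly decreased. We do this once. By (S2) there is then $\lambda\in(0,1)$ such that
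\begin{equation}\label{interp}
\|b_\theta-b_{\theta'}\|_{r,J}\lesssim\|b_\theta-b_{\theta'}\|_{a,J}^\lambda,\qquad\theta,\theta'\in\bar\Theta .
\end{equation}

The first assertion of the next lemma is well known (see \cite{Pi}). We include the short argument because it also gives the second.

\begin{lemm}\label{CM}
We have $\|f\|_\cH\asymp\|f\|_{a,(0,T)}$. If $(f_n)$ is bounded in $W^{a,2}(\R)$ and the supports of $f_n$ shrink to a point $t_0$, then $|f_n|_a=\|f_n\|_a+o(1)$. If moreover $t_0\in(0,T)$, then $C_H\|f_n\|_\cH^2=|f_n|_a^2+o(1)$.
\end{lemm}

\begin{proof}
The integrals $\int\psi\,dB$ with $\psi\in C_c^\infty(0,T)$ are dense in the Gaussian space of $(B_t)_{t\le T}$, and their variance is $C_H|\psi|_{-a}^2$. Hence
\begin{equation}\label{dual}
C_H^{1/2}\|f\|_\cH=\sup\big\{\langle f,\psi\rangle:\ \psi\in C_c^\infty(0,T),\ |\psi|_{-a}\le1\big\}.
\end{equation}
Take $\chi\in C_c^\infty$ equal to $1$ on $[0,T]$. For $|\xi|\le1$, both norms of order $a$ of $\chi e^{-i\xi\cdot}$ are bounded, because $a>-\frac12$. So
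$|\hat\psi(\xi)|=|\langle\psi,\chi e^{-i\xi\cdot}\rangle|\lesssim\min(|\psi|_{-a},\|\psi\|_{-a})$ for these $\xi$. Since $|\xi|^{-2a}$ is locally integrable, $|\psi|_{-a}\asymp\|\psi\|_{-a}$. The first assertion follows from \eqref{dual} and the Hahn--Banach theorem.

No nonzero element of $W^{a,2}$ is supported at a point, so $f_n\to0$ weakly. If a sequence in $W^{\pm a,2}$ is weakly null and supported in a fixed compact set, its Fourier transforms tend to zero locally uniformly. Its homogeneous and inhomogeneous norms then differ by $o(1)$. This proves the second assertion.

By \eqref{dual}, $C_H^{1/2}\|f_n\|_\cH\le|f_n|_a$. For the lower bound let $\psi_n=(1-\partial^2)^af_n$, and now take $\chi\in C^\infty_c(0,T)$ equal to $1$ near $t_0$. The kernel of $(1-\partial^2)^a$ is smooth and rapidly decreasing away from the origin, so $(1-\chi)\psi_n\to0$ in every Sobolev norm. Thus $\langle f_n,\chi\psi_n\rangle=\|f_n\|_a^2$ and $|\chi\psi_n|_{-a}=\|f_n\|_a+o(1)$. Insert mollifications of $\chi\psi_n$ in \eqref{dual}.
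\end{proof}

Next we approximate $X$ by a polygon. Fix $\beta\in(0,\alpha/7]$ so small that $\gamma:=H-\beta$ is positive, that $\gamma>\frac12$ if $H>\frac12$, and that
\begin{equation}\label{beta}
\rho+\beta<r,\qquad\text{where }\rho:=\tfrac12+\max(a,0)/\gamma .
\end{equation}
This is possible because $\max(a,0)/H=\alpha_H<\alpha$. Define $\delta$ and the event $G=G_\eps$ by
\[
\eps=\delta^{1-H+3\beta},\qquad
G:=\big\{|B_t-B_s|\le\delta^{-\beta}|t-s|^\gamma\ \text{for all }s,t\in[0,T]\big\}.
\]
The $\gamma$-H\"older norm of $B$ has all moments, so $P(G^c)\lesssim\eps^p$ for every $p$. For a random variable $\zeta$ put $\cN_p(\zeta):=(E[1_G|\zeta|^p])^{1/p}$. Let $Y$ be the piecewise linear interpolation of $X$ on the partition of $[0,T]$ into $\lceil1/\delta\rceil$ equal steps.

\begin{lemm}\label{path}
On $G$, uniformly in $s,t\in[0,T]$,
\begin{gather*}
|X_t-X_s|\lesssim|t-s|+\delta^{1-\gamma}|t-s|^\gamma,\qquad|X_t-Y_t|\lesssim\delta,\\
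|\dot Y_t-b_0(Y_t)|+|Y_t-x_t|\lesssim\delta^\beta .
\end{gather*}
\end{lemm}

\begin{proof}
On $G$ we have $\eps|B_t-B_s|\le\delta^{1-\gamma+\beta}|t-s|^\gamma$, and $X$ is bounded by Gronwall's inequality. This gives the first two bounds. On each step, $\dot Y$ is the average of $b_0(X)$ plus a term of size $O(\delta^\beta)$. Hence $|\dot Y-b_0(Y)|\lesssim\delta^\alpha+\delta^\beta$.

For the last bound we separate variables, as in \cite[Lemma 1]{K18}, where the argument is attributed to Krylov. Let $\Psi(y)=\int_{x_0}^ydz/b_0(z)$ on $\bar J$, so that $\Psi(x_t)=t$. Until $Y$ leaves $J$ we have $|\Psi(Y_t)-t|\lesssim\delta^\beta$, and so $|Y_t-x_t|\lesssim\delta^\beta$. For small $\eps$ this shows that $Y$ does not leave $J$.
\end{proof}

Fix $\chi_0\in C_c^\infty(J)$ equal to $1$ on a neighbourhood of $[x_0,x_T]$. On $G$ both $X$ and $Y$ stay in this neighbourhood, and $c_0/2\le\dot Y\le2c_1$. On $G$ we define
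\[
\Lambda_\eps g:=\begin{cases}g(Y)&\text{if }a\ge0,\\ (g/b_0)(Y)\,\dot Y&\text{if }a<0,\end{cases}
\qquad\qquad \cR_\eps g:=g(X)-\Lambda_\eps g .
\]
Extend $Y$ affinely to a bi-Lipschitz map of $\R$. By (S1), $f\mapsto f\circ Y$ is an isomorphism of $W^{\sigma,2}(\R)$ for $0\le\sigma<1$. By duality, $f\mapsto(f\circ Y)\dot Y$ is an isomorphism of $W^{-\sigma,2}(\R)$. The functions $\chi_0b_0$ and $\chi_0/b_0$ belong to $W^{r,2}(\R)$ by (S1), so (S4) applies to them. All these operations are local. Hence, if $\sigma=0$, or if $|\sigma|<\frac12$ and $\sigma$ has the sign of $a$,
\begin{equation}\label{iso}
\|\Lambda_\eps g\|_{\sigma,(s,t)}\asymp\|g\|_{\sigma,(Y_s,Y_t)},\qquad0\le s<t\le T .
\end{equation}
The same holds with $x_\cdot$ in place of $Y$, in which case the operator is $g\mapsto g(x_\cdot)$.

The next lemma bounds $f(X)$ when $f$ has a single frequency scale. For negative orders we need cancellation, which we get by separating a conditional expectation from a sum of martingale differences. This device is familiar from regularization by noise \cite{CG,Le}. Here the noise vanishes, and the decay of the conditional expectation comes from the drift instead.

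\begin{lemm}\label{band}
Let $N\ge1$, and let $f\in L^2(\R)$ have $\hat f$ supported in $\{|\xi|\le2N\}$.
\begin{enumerate}
\item[(i)] If $0\le\sigma<\gamma$, then on $G$
\[
\|f(X)\|_{\sigma,(0,T)}\lesssim N^\sigma(1+N\delta)^{1/2+\sigma/\gamma-\sigma}\|f\|_0 .
\]
\item[(ii)] Suppose in addition that $N=1$ or that $\hat f=0$ on $\{|\xi|<N/2\}$. Then for $0<\mu<\frac12$, $0<\eta\le1$ and $p\ge2$,
\[
\cN_p\big(\|f(X)\|_{-\mu,(0,T)}\big)\lesssim N^{-\mu+\eta}(1+N\delta)^{1/2+\mu}\|f\|_0 .
\]
\end{enumerate}
\end{lemm}

\begin{proof}
Let $f^*(y):=\int N(1+N|y-z|)^{-2}|f(z)|\,dz$. Since $f$ is its own convolution with a Schwartz function at scale $1/N$,
\begin{equation}\label{max}
|f|+N^{-1}|f'|\lesssim f^*,\qquad f^*(y+z)\le(1+N|z|)^2f^*(y),\qquad\|f^*\|_0\lesssim\|f\|_0 .
\end{equation}
By \eqref{max} and Lemma \ref{path}, on $G$ we have
$f^*(X_t)^2\lesssim N\int_{|z|\le C\delta+1/N}f^*(Y_t+z)^2dz$.
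Integrating in $t$ and substituting $y=Y_t$ gives
\begin{equation}\label{occ}
\int_0^Tf^*(X_t)^2dt\lesssim(1+N\delta)\|f\|_0^2\qquad\text{on }G .
\end{equation}

(i) The case $\sigma=0$ follows from \eqref{occ}. For $\sigma>0$ put $\tau=N^{-1}(1+N\delta)^{1-1/\gamma}\le1$. If $|t-s|\le\tau$, Lemma \ref{path} gives $N|X_t-X_s|\lesssim(|t-s|/\tau)^\gamma$. Hence by \eqref{max}, for all $s,t$,
\[
|f(X_t)-f(X_s)|\lesssim\min\{1,(|t-s|/\tau)^\gamma\}\,\big(f^*(X_t)+f^*(X_s)\big).
\]
By (S1) and \eqref{occ}, $\|f(X)\|_{\sigma,(0,T)}\lesssim\tau^{-\sigma}(1+N\delta)^{1/2}\|f\|_0$, which is the claim.

(ii) Normalize $\|f\|_0=1$, and put $K=N^{\eta/4}$ and $\ell=K/N$. For bounded $N$ the claim follows from (i) with $\sigma=0$, so we assume $N>1$ and $\ell<T/4$. Since $\ell+\delta\le KN^{-1}(1+N\delta)$, it is enough to obtain the bound
\begin{equation}\label{target}
K^3(\ell+\delta)^\mu(1+N\delta)^{1/2}.
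\end{equation}

\emph{Step 1: averaging in time.} Fix $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$ and $\int\chi=1$. Let $F=f(X)1_{[0,T]}$ and $U(t)=\int\chi(y)F(t+\ell y)dy$. The Fourier multiplier taking $F$ to $F-U$ is $O((\ell|\xi|)^\mu)$. Outside $\mathcal T:=[0,T-2\ell]$, the function $U$ is supported in a set of measure at most $4\ell$. By (S3) and \eqref{occ}, on $G$,
\[
\|F-U1_{\mathcal T}\|_{-\mu}\lesssim\ell^\mu\|F\|_0\lesssim\ell^\mu(1+N\delta)^{1/2}.
\]

\emph{Step 2: freezing the drift.} Let $v_t$ be the point of $[c_0,c_1]$ nearest to $b_0(X_t)$. It is adapted, and it equals $b_0(X_t)$ on $G$. Put $V=0$ outside $\mathcal T$, and
\[
V(t):=\int\chi(y)\,f\big(X_t+v_t\ell y+\eps(B_{t+\ell y}-B_t)\big)\,dy,\qquad t\in\mathcal T .
\]
Let $w(z)$ be the oscillation of $b_0$ on $J\cap[z-C(\ell+\delta),z+C(\ell+\delta)]$, with $C$ large. On $G$, the argument of $f$ above differs from $X_{t+\ell y}$ by at most $2\ell\,w(Y_t)\lesssim\ell$. Write $F^*(t)=\int\chi(y)f^*(X_{t+\ell y})dy$. Then \eqref{max} gives
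\begin{equation}\label{UV}
|U(t)-V(t)|\lesssim K^3w(Y_t)F^*(t),\qquad|V(t)|\lesssim K^2F^*(t)\qquad\text{on }G,\ t\in\mathcal T .
\end{equation}
By (S1) and Fubini's theorem, $\int_Jw^2\lesssim(\ell+\delta)^{1+2\alpha}[b_0]_{r,J}^2\lesssim\ell+\delta$. As $w$ is bounded and $1/\mu>2$, it follows that $\|w(Y)\|_{L^{1/\mu}(0,T)}\lesssim(\ell+\delta)^\mu$. Now (S3), H\"older's inequality and \eqref{occ} bound $\|U1_{\mathcal T}-V\|_{-\mu}$ on $G$ by a constant times \eqref{target}.

\emph{Step 3: the conditional expectation.} Since $X$ is an adapted functional of $B$, we may assume that $B$ is given by the Mandelbrot--Van Ness formula
$B_t=c\int((t-s)_+^a-(-s)_+^a)\,d\widetilde W_s$. Let $(\cG_t)$ be the filtration of the increments of $\widetilde W$. Splitting the integral at time $t$ gives
\[
B_{t+\ell y}-B_t=\ell^H\big(\zeta_t(y)+\tilde\zeta_t(y)\big).
\]
Here $\tilde\zeta_t(y)$ is independent of $\cG_t$ and has the law $N(0,2c'y^{2H})$ with $c'>0$. The process $\zeta_t$ is $\cG_t$-measurable and has the law of $y\mapsto c\int_{-\infty}^0((y-s)^a-(-s)^a)d\widetilde W_s$. It is smooth on $[1,2]$, and its $C^n[1,2]$ norms have all moments. By Fourier inversion, for $t\in\mathcal T$,
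\begin{gather*}
\bar V(t):=E[V(t)\mid\cG_t]=\frac1{2\pi}\int\hat f(\xi)e^{i\xi X_t}m_t(\xi)\,d\xi,\\
m_t(\xi):=\int e^{i\xi\ell v_ty}\,\chi(y)\exp\big(iz\zeta_t(y)-c'z^2y^{2H}\big)\,dy,\qquad z:=\eps\ell^H\xi .
\end{gather*}
For $y\in[1,2]$ the Gaussian factor absorbs every power of $z$. So the $n$-th derivative in $y$ of $\chi(y)\exp(iz\zeta_t(y)-c'z^2y^{2H})$ is at most $C_n(1+\|\zeta_t\|_{C^n})^n$, \emph{uniformly in} $z\in\R$. On the support of $\hat f$ we have $|\xi\ell v_t|\ge c_0K/2$. Integrating by parts $n\ge4/\eta$ times gives $|m_t(\xi)|\lesssim N^{-1}(1+\|\zeta_t\|_{C^n})^n$ there. Since $\|\hat f\|_{L^1}\lesssim N^{1/2}$, we conclude that
\begin{equation}\label{mean}
\big(E\|\bar V\|_0^p\big)^{1/p}\lesssim N^{-1/2}\le\ell^\mu .
\end{equation}

\emph{Step 4: the martingale part.} Let $D_j=(V-\bar V)1_{[j\ell,(j+1)\ell)}$, an element of the Hilbert space $W^{-\mu,2}(\R)$. It is $\cG_{(j+3)\ell}$-measurable, and $E[D_j\mid\cG_{j\ell}]=0$. So along each residue class of $j$ modulo $3$ the $D_j$ are martingale differences. By (S3), $\|D_j\|_{-\mu}\lesssim\ell^\mu\|D_j\|_0$. Burkholder's inequality in Hilbert space yields
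\[
E\|V-\bar V\|_{-\mu}^p\lesssim E\Big(\sum_j\|D_j\|_{-\mu}^2\Big)^{p/2}\lesssim\ell^{\mu p}\,E\|V-\bar V\|_0^p .
\]
On $G$ we have $\|V\|_0\lesssim K^2(1+N\delta)^{1/2}$ by \eqref{UV} and \eqref{occ}. Off $G$ we use $\|V\|_0\lesssim\sup|f|\lesssim N^{1/2}$ and $P(G^c)^{1/p}\lesssim\delta^{1/2}$. Together with \eqref{mean}, this gives
\[
\big(E\|V\|_{-\mu}^p\big)^{1/p}\lesssim K^2\ell^\mu(1+N\delta)^{1/2}.
\]
Adding the bounds of Steps 1 and 2, we obtain \eqref{target}.
\end{proof}

We can now prove the main estimate. Note the factor $\eps$ in front of the stronger norm. It allows us to take $g=\eps^{-1}(b_\theta-b_{\theta'})$ when the drifts are merely bounded in $W^{r,2}(J)$.

\begin{lemm}\label{key}
There is $\nu\in(0,1)$ such that, for every $p\ge2$ and all $g\in W^{r,2}(J)$,
\[
\cN_p\big(\|\cR_\eps g\|_\cH\big)\lesssim\eps^\nu\big(\|g\|_{a,J}+\eps\|g\|_{r,J}\big).
\]
\end{lemm}

\begin{proof}
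Replacing $g$ by $\chi_0g$, we may work with norms on $\R$. Take a Littlewood--Paley decomposition $g=\sum_Ng_N$ over $N=1,2,4,\dots$, with $g_N$ as in Lemma \ref{band}(ii). The series converges in $W^{r,2}$, hence uniformly, and $\|g_N\|_0\lesssim N^{-\sigma}\|g\|_\sigma$ for each $\sigma$. Fix $\lambda_1\in(2|a|,1)$, and put
\[
\eta=\beta(1-\lambda_1)/2,\qquad N_0=\delta^{\beta-1}.
\]

Let $N\le N_0$, so that $N\delta\le\delta^\beta$. By \eqref{max} and Lemma \ref{path}, on $G$,
\[
|g_N(X)-g_N(Y)|\lesssim\delta^\beta g_N^*(Y),\qquad|\dot Y/b_0(Y)-1|\lesssim\delta^\beta .
\]
Hence $\|\cR_\eps g_N\|_{0,(0,T)}\lesssim\delta^\beta\|g_N\|_0$. The order $\sigma=a/\lambda_1$ lies in $(-\frac12,\frac12)$ and is smaller than $\gamma$. So Lemma \ref{band} and \eqref{iso} give
$\cN_p(\|\cR_\eps g_N\|_{\sigma,(0,T)})\lesssim N^{\sigma+\eta}\|g_N\|_0$.
Interpolating between the orders $0$ and $\sigma$ by (S2), we get
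\[
\cN_p\big(\|\cR_\eps g_N\|_\cH\big)\lesssim\delta^{2\eta}N^{a+\eta}\|g_N\|_0\lesssim\delta^{2\eta}N^\eta\|g\|_a .
\]
The sum over dyadic $N\le N_0\le1/\delta$ is $\lesssim\delta^\eta\|g\|_a$.

Let $N>N_0$, so that $1+N\delta\le2N/N_0$. Lemma \ref{band} and \eqref{iso}, now at the order $a$, give
\[
\cN_p\big(\|\cR_\eps g_N\|_\cH\big)\lesssim N^{a+\eta}(N/N_0)^{\rho-a}N^{-r}\|g\|_r .
\]
The total exponent of $N$ is $\rho+\eta-r$, which is negative by \eqref{beta}. So the sum over dyadic $N>N_0$ is $\lesssim N_0^{a+\eta-r}\|g\|_r$. Finally $N_0^{a+\eta-r}\le\eps\delta^\beta$, because
\[
(1-\beta)(1-H+\alpha-\eta)\ge1-H+\alpha-3\beta\ge1-H+4\beta .
\]
Since $\delta$ is a positive power of $\eps$, the lemma follows.
\end{proof}

We turn to the likelihood ratio random field. Given a rate $\varphi_\eps\to0$, let $\mathbb U_\eps=\{u:\theta_0+\varphi_\eps u\in\bar\Theta\}$. For $u\in\mathbb U_\eps$ put
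\[
g_u:=\eps^{-1}(b_{\theta_0+\varphi_\eps u}-b_0),\qquad
\mathbb Z_\eps(u):=\exp\{\mathbb L_\eps(\theta_0+\varphi_\eps u)-\mathbb L_\eps(\theta_0)\}.
\]
With $M(g):=\int_0^TQ[g(X)]\,dW$ we have
\begin{equation}\label{logZ}
\log\mathbb Z_\eps(u)=M(g_u)-\tfrac12\|g_u(X)\|_\cH^2 .
\end{equation}
The following lemma serves for all three rates at once.

\begin{lemm}\label{PLD}
Let $\omega:(0,\infty)\to(0,\infty)$ and $k_0\in(0,1]$ satisfy $t^{k_0}\omega(s)\le\omega(ts)\le t\,\omega(s)$ for $t\ge1$ and $s>0$. Let $\omega(\varphi_\eps)\asymp\eps$. Suppose that, for some $I=(x_0,x_*)$ with $x_*<x_T$, and all $\theta,\theta'\in\bar\Theta$,
\begin{equation}\label{modulus}
\|b_\theta-b_{\theta'}\|_{a,J}\lesssim\omega(|\theta-\theta'|),\qquad\|b_\theta-b_0\|_{a,I}\gtrsim\omega(|\theta-\theta_0|),
\end{equation}
where $\omega(0)=0$. Then the following hold.
\begin{enumerate}
\item[(i)] For every $q>0$ and all $R\ge1$,
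$P\big(\sup_{u\in\mathbb U_\eps,\,|u|\ge R}\mathbb Z_\eps(u)\ge1\big)\lesssim R^{-q}$.
In particular $\hat u_\eps:=\varphi_\eps^{-1}(\hat\theta_\eps-\theta_0)$ is bounded in every $L^p(\Omega)$.
\item[(ii)] As $\eps\to0$, $\log\mathbb Z_\eps$ is tight in $C(\{|u|\le R\})$ for every $R$.
\item[(iii)] Suppose that $\langle g_u(X),g_{u'}(X)\rangle_\cH\to\Sigma(u,u')$ in probability for all $u,u'$, with $\Sigma$ deterministic. Let $\Xi$ be a continuous centred Gaussian field with covariance $\Sigma$. If $\Xi(u)-\frac12\Sigma(u,u)$ almost surely has a unique maximizer $\hat u$, then $\hat u_\eps\to\hat u$ in law, with all moments.
\end{enumerate}
\end{lemm}

\begin{proof}
For $R\ge1$ put $\Phi_R=\omega(\varphi_\eps R)/\eps$, so that $\Phi_R\gtrsim R^{k_0}$. Let $u,u'\in\mathbb U_\eps$ with $|u|,|u'|\le2R$, and write
\[
g=g_u-g_{u'},\qquad D=\Phi_R\,(|u-u'|/R)^{k_0\lambda}.
\]
By \eqref{modulus} and \eqref{interp}, $\|g\|_{a,J}+\eps\|g\|_{r,J}\lesssim D$. Lemma \ref{key} and \eqref{iso} give, for every $p\ge2$,
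\begin{equation}\label{incr}
\cN_p(\|\cR_\eps g\|_\cH)\lesssim\eps^\nu D,\qquad\cN_p(\|g(X)\|_\cH)\lesssim D .
\end{equation}
The stochastic integral $M(g)$ has quadratic variation $\|g(X)\|_\cH^2$. The exponential martingale inequality and \eqref{incr} with exponent $4p$ give, for $t\ge1$,
\[
P\big(G,\ |M(g)|>tD\big)\le2e^{-t/2}+P\big(G,\ \|g(X)\|_\cH^2>tD^2\big)\lesssim t^{-2p}.
\]
Hence $\cN_p(M(g))\lesssim D$. Take $p>d/(k_0\lambda)$. Since $P(G)\to1$, Kolmogorov's criterion proves (ii). Since $g_0=0$, Kolmogorov's chaining bound in the variable $u/R$ also gives
\begin{equation}\label{sup}
\cN_p\Big(\sup_{|u|\le2R}\|\cR_\eps g_u\|_\cH\Big)\lesssim\eps^\nu\Phi_R,\qquad
\cN_p\Big(\sup_{|u|\le2R}|M(g_u)|\Big)\lesssim\Phi_R .
\end{equation}
The suprema are over $u\in\mathbb U_\eps$. Chaining uses only covering numbers, so the shape of $\Theta$ is irrelevant.

On $G$ we have $(Y_0,Y_T)\supset I$. By \eqref{iso} and \eqref{modulus} there is $c>0$ with $\|\Lambda_\eps g_u\|_\cH\ge2c\,\Phi_R$ for $|u|\ge R$. Suppose the two suprema in \eqref{sup} are smaller than $c\,\Phi_R$ and $c^2\Phi_R^2/2$, respectively. Then by \eqref{logZ} the supremum of $\mathbb Z_\eps$ over $R\le|u|\le2R$ is smaller than $1$. Therefore
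\[
P\Big(G,\ \sup_{R\le|u|\le2R}\mathbb Z_\eps(u)\ge1\Big)\lesssim\eps^{\nu p}+\Phi_R^{-p}.
\]
If $\mathbb U_\eps$ contains a point with $|u|\ge R$, then $\varphi_\eps R\le\operatorname{diam}\Theta$. In that case $\Phi_R\lesssim1/\eps$, and so $\eps\lesssim R^{-k_0}$. The last display and $P(G^c)$ are then both $\lesssim R^{-k_0\nu p}$. Summing over the shells with radii $R,2R,4R,\dots$ proves the inequality in (i). The moment bound follows because $\mathbb Z_\eps(\hat u_\eps)\ge\mathbb Z_\eps(0)=1$.

For (iii), recall that It\^o integrals whose quadratic variations converge in probability to a constant are asymptotically centred normal with that variance \cite[Theorem 1.19]{K04}. By the Cram\'er--Wold device and (ii), $\log\mathbb Z_\eps$ converges in law to $\Xi(u)-\frac12\Sigma(u,u)$, locally uniformly. By (i), the argmax theorem \cite[Theorem 3.2.2]{VW} applies, and all powers of $|\hat u_\eps|$ are uniformly integrable.
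\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We use Lemma \ref{PLD} with $\omega(s)=s$ and $\varphi_\eps=\eps$. The upper bound in \eqref{modulus} is part of Assumption \ref{A3}. By the same assumption the set
\[
\Big\{\frac{b_\theta-b_0}{|\theta-\theta_0|}:\theta\in\bar\Theta\setminus\{\theta_0\}\Big\}\cup\big\{e^\top\dot b:|e|=1\big\}
\]
is compact in $W^{a,2}(J)$. By Assumption \ref{A4} and \eqref{iso} for $x_\cdot$, none of its elements vanishes on $(x_0,x_T)$ as a distribution. It is therefore covered by the increasing open sets $\{g:\|g\|_{a,(x_0,x_T-1/n)}>1/n\}$, and so by one of them. This is the lower bound in \eqref{modulus}.

Fix $u$ and put $g=u^\top\dot b$. On $G$,
\[
g_u(X)-g(x_\cdot)=\cR_\eps g_u+\Lambda_\eps(g_u-g)+\big(\Lambda_\eps g-g(x_\cdot)\big).
\]
The first term tends to zero in $\cH$ in probability, by Lemma \ref{key}. The second tends to zero by \eqref{iso} and Assumption \ref{A3}. For the third, the operators are uniformly bounded, so it suffices to treat smooth $g$. Then $\Lambda_\eps g\to g(x_\cdot)$ uniformly by Lemma \ref{path}, with bounded Lipschitz constants if $a>0$. This implies convergence in $\cH$.

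Thus $g_u(X)\to u^\top\dot b(x_\cdot)$ in $\cH$ in probability, and hence $M(g_u)\to u^\top\Delta$ in probability. By \eqref{logZ} this proves \eqref{LAN} for each fixed $u$, and Lemma \ref{PLD}(ii) makes the convergence locally uniform. The limit is a strictly concave quadratic function with maximizer $\Gamma_H(\theta_0)^{-1}\Delta$, and $\hat u_\eps$ is tight. So $\hat u_\eps\to\Gamma_H(\theta_0)^{-1}\Delta$ in probability. By Lemma \ref{PLD}(i) the convergence holds in every $L^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{necessity}]
Write $\eps=\eps_n$ and $g=\eps^{-1}(b_{\theta_n}-b_0)$. Then $\|g\|_{r,J}\lesssim1/\eps$ and $\|g\|_{a,I}\to\infty$. Since $g$ may be much larger outside $I$ than inside, we localize before using Lemma \ref{key}.

Fix an integer $l\ge2/\nu$ and intervals $I=I_1\Subset I_2\Subset\dots\Subset I_{l+1}\Subset(x_0,x_T)$. The ratio $\|g\|_{a,I_{l+1}}/\|g\|_{a,I_1}$ is $O(1/\eps)$. So for some $j\le l$, depending on $n$,
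\[
\|g\|_{a,I_{j+1}}\lesssim\eps^{-\nu/2}\|g\|_{a,I_j}.
\]
For each $j$ fix an interval $I_j'$ with $I_j\Subset I'_j\Subset I_{j+1}$, and $\chi_j\in C_c^\infty(I_{j+1})$ equal to $1$ near $\bar I'_j$. Let $\mathcal T_j=\{t:x_t\in I'_j\}$. By Lemma \ref{path}, on $G$ we have $\chi_j(X)=1$ on $\mathcal T_j$ and $Y(\mathcal T_j)\supset I_j$. Hence by \eqref{iso},
\[
\|g(X)\|_\cH\gtrsim\|(\chi_jg)(X)\|_{a,\mathcal T_j}\ge c\|g\|_{a,I_j}-C\|\cR_\eps(\chi_jg)\|_\cH .
\]
Lemma \ref{key} gives $\cN_2(\|\cR_\eps(\chi_jg)\|_\cH)\lesssim\eps^{\nu/2}\|g\|_{a,I_j}+\eps^\nu$. It follows that $\mathcal V:=\|g(X)\|_\cH^2\to\infty$ in probability.

Since $E\exp(\frac34M(g)-\frac9{32}\mathcal V)\le1$, H\"older's inequality bounds the Hellinger affinity of the two laws:
\[
E\exp\big(\tfrac12M(g)-\tfrac14\mathcal V\big)\le\big(Ee^{-3\mathcal V/16}\big)^{1/3}\to0 .
\]
This proves the first assertion. Local asymptotic normality implies contiguity of $P^\eps_{\theta_0+\eps u}$ and $P^\eps_{\theta_0}$, which excludes such separation along any subsequence. This proves the second.
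\end{proof}

\begin{proof}[Proof of Corollary \ref{shift}]
For the first part, multiply $S$ by a cutoff equal to $1$ on $\bar J-\bar\Theta$, so that $S\in W^{a+1,2}(\R)$. By dominated convergence on the Fourier side, $\theta\mapsto S(\cdot-\theta)$ is differentiable in $W^{a,2}(\R)$, with a derivative of constant norm.

For the converse, Theorem \ref{necessity} shows that $\eps^{-1}(S(\cdot-\theta_0-\eps)-S(\cdot-\theta_0))$ is bounded in $W^{a,2}(I)$ for each $I\Subset(x_0,x_T)$. By weak compactness, its distributional limit $-S'(\cdot-\theta_0)$ belongs to $W^{a,2}(I)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cusp}]
Let $S$ be $A|x|^\kappa$ times a smooth compactly supported cutoff equal to $1$ near $\bar J-\bar\Theta$. Then $b_\theta=h+S(\cdot-\theta)$ on $J$. The Fourier transform of $|x|^\kappa$ is $-2\Gamma(\kappa+1)\sin(\pi\kappa/2)|\xi|^{-\kappa-1}$ for $\xi\neq0$, and the cutoff changes it by a term that decreases rapidly at infinity. Hence
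\begin{equation}\label{Shat}
|\hat S(\xi)|^2\sim c_\kappa|\xi|^{-2\kappa-2}\quad(|\xi|\to\infty),\qquad c_\kappa:=4A^2\Gamma(\kappa+1)^2\sin^2(\pi\kappa/2).
\end{equation}
So $S\in W^{\sigma,2}$ exactly when $\sigma<\kappa+\frac12$. Assumptions \ref{A1} and \ref{A2} hold with any $\alpha\in(\alpha_H,\min(\kappa,\frac12))$. Also $b_\theta(\theta_0)\ne b_0(\theta_0)$ for $\theta\ne\theta_0$. If $\kappa>H$, Corollary \ref{shift} gives Assumption \ref{A3}, and $\Gamma_H(\theta_0)>0$ because $\dot b$ does not vanish on $(x_0,x_T)$. This proves (i).

Now let $\kappa\le H$, so that $0<k\le1$. By \eqref{Shat}, $(1+\xi^2)^a|\hat S(\xi)|^2\sim c_\kappa|\xi|^{-2k-1}$. For $k<1$ we have $\frac1{2\pi}\int|e^{i\xi}-1|^2|\xi|^{-2k-1}d\xi=1/C_k$. Therefore, as $s\to0$,
\begin{equation}\label{transl}
\|S(\cdot-s)-S\|_a^2\sim
\begin{cases}c_\kappa C_k^{-1}|s|^{2k}&\text{if }k<1,\\ c_\kappa\pi^{-1}s^2\log(1/|s|)&\text{if }k=1.\end{cases}
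\end{equation}
If $k<1$, take $\omega(s)=s^k$, $\varphi_\eps=\eps^{1/k}$ and $k_0=k$. If $k=1$, take $\omega(s)=s\sqrt{\log(e+1/s)}$, $\varphi_\eps=\eps/\sqrt{\log(1/\eps)}$ and $k_0=\frac12$. These choices are admissible in Lemma \ref{PLD}, and \eqref{transl} gives the upper bound in \eqref{modulus}.

Since $S$ is smooth away from $0$, for each $\chi\in C_c^\infty$ equal to $1$ near $\theta_0$ we have
\begin{equation}\label{away}
\big\|(1-\chi)\big(S(\cdot-\theta)-S(\cdot-\theta')\big)\big\|_a\lesssim|\theta-\theta'|\qquad\text{for }\theta,\theta'\text{ near }\theta_0 .
\end{equation}
Choose $I=(x_0,x_*)$ with $\theta_0<x_*<x_T$, and $\chi$ supported in $I$. Since $s=o(\omega(s))$, \eqref{transl} and \eqref{away} give the lower bound in \eqref{modulus} for $\theta$ near $\theta_0$. For the other $\theta$ it follows from compactness and $b_\theta(\theta_0)\neq b_0(\theta_0)$.

It remains to find $\Sigma$. Fix $u,u'$, and regard $g=g_u-g_{u'}$ as a function on $\R$ by means of $S$. By \eqref{transl}, $\|g\|_a^2$ converges. Put $v=b_0(\theta_0)=h(\theta_0)$. We claim that, uniformly on $G$,
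\begin{equation}\label{isom}
\|\Lambda_\eps g\|_\cH^2=C_H^{-1}v^{2a-1}\|g\|_a^2+o(1).
\end{equation}
Since $\varphi_\eps=o(\eps)$, \eqref{away} and a diagonal argument let us change $g$ by $o(1)$ in $W^{a,2}$ so that it is supported in an open interval shrinking to $\theta_0$. By \eqref{iso} this does not affect \eqref{isom}. By Lemma \ref{path}, the preimage of this interval under $Y$ shrinks to a point of $(0,T)$, and $\dot Y=v+o(1)$ on it. Let $\tilde Y:\R\to\R$ be continuous, equal to $Y$ on the preimage, and of slope $v$ elsewhere. All difference quotients of $\tilde Y$ are $v+o(1)$. A change of variables in (S1), followed by duality, gives for $0\le\sigma<\frac12$, uniformly in $f$,
\[
|f\circ\tilde Y|_\sigma^2=(v^{2\sigma-1}+o(1))|f|_\sigma^2,\qquad
|(f\circ\tilde Y)\tilde Y'|_{-\sigma}^2=(v^{1-2\sigma}+o(1))|f|_{-\sigma}^2 .
\]
If $a\ge0$, the first formula with $f=g$ and Lemma \ref{CM} give \eqref{isom}.

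If $a<0$, we use the second formula with $f=g/b_0$, and we need $\|g/b_0-g/v\|_a\to0$. The function $\chi_0(1/b_0-1/v)$ belongs to $W^{r,2}$ and vanishes at $\theta_0$. It is a limit in $W^{r,2}$ of functions vanishing near $\theta_0$, because the only elements of $W^{-r,2}$ supported at $\theta_0$ are multiples of the Dirac mass. So (S4) gives the required convergence, and \eqref{isom} is proved.

By \eqref{isom}, \eqref{transl} and Lemma \ref{key},
\[
\|g_u(X)-g_{u'}(X)\|_\cH^2\to\varrho^2|u-u'|^{2k}\quad\text{in probability},
\]
where $\varrho^2=\mathcal I/C_k$ if $k<1$ and $\varrho^2=\mathcal I/\pi$ if $k=1$. By polarization, Lemma \ref{PLD}(iii) applies with $\Xi(u)=\varrho B^{(k)}_u$ in the first case. In the second it applies with $\Xi(u)=\varrho u\zeta$, where $\zeta\sim N(0,1)$, and the maximizer is $\zeta/\varrho$. This proves (ii).

For $k<1$ the limit field tends to $-\infty$ as $|u|\to\infty$. Its maximizer is almost surely unique, since it is a continuous Gaussian process whose increments have nonzero variance \cite[Lemma 2.6]{KP}. By self-similarity this maximizer has the law of $\varrho^{-1/k}\argmax_u\{B^{(k)}_u-\frac12|u|^{2k}\}$. This proves (iii).
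\end{proof}

\begin{remark}\label{rest}
Suppose that the hypotheses of \cite{NS} hold and that $b(x_0,\theta_0)=0$. Then $x_t\equiv x_0$, and the Fisher information has rank at most one, so $d=1$. By Gronwall's inequality, the $\gamma$-H\"older norm of $X-x_0$ is at most $C\eps$ times that of $B$. Take for $\Lambda_\eps g$ the constant function $g(x_0)$, and for $J$ a bounded open interval containing $x_0$. Then Lemma \ref{key} holds with right-hand side $\eps\|g\|_{C^1(\bar J)}$. Also $|b(x_0,\theta)|\gtrsim|\theta-\theta_0|$, by nondegeneracy and identifiability. The proofs of Lemma \ref{PLD} and Theorem \ref{main} now apply with the $C^1(\bar J)$ norm in place of the Sobolev norms on $J$. So the conclusions of Theorem \ref{main} hold in this case too.
\end{remark}

\end{document}
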